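\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref,cite}

\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\T{\mathbb{T}}
\newcommand\E{\mathbb{E}}
\newcommand\prb{\mathbb{P}}
\newcommand\tO{\widetilde{\mathcal{O}}}
\newcommand\cO{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{Sampling spanning forests of any rank in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-type spanning forests form a \emph{Determinantal Point Process} (DPP) used to smooth signals on graphs. Wilson's algorithm samples them when the connection has rank one and is weakly inconsistent. We give a sampler for every unitary connection of every rank $d$. On a graph with $n$ nodes, $m$ edges and regularization parameters $q_v$, it reaches total variation error $\varepsilon$ in expected time $d^2(m+n\max_v\deg(v)/q_v)$, up to factors polylogarithmic in these quantities and in $1/\varepsilon$. The method applies to every DPP whose likelihood kernel is $BB^*$ with $B$ sparse, and its cost is linear in $\|B\|^2$.
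\end{abstract}

\noindent\textbf{Keywords:} connection Laplacian, spanning forests, determinantal point processes, graph smoothing, coordinate descent

\section{Introduction}

Let $G=(V,E)$ have $n$ nodes, $m$ edges, weights $w_e>0$ and weighted degrees $\deg(v)>0$. A vector-valued signal $f:V\to\C^d$ is often recorded in a different frame at each node. The frames are related by a \emph{unitary connection of rank $d$}, which assigns a unitary $d\times d$ matrix $U_e$ to each edge $e=(v,v')$ \cite{singer}. The twisted differential and the \emph{connection Laplacian} are
\[
(\nabla f)_e=\sqrt{w_e}\,\big(f(v')-U_ef(v)\big),\qquad L=\nabla^*\nabla .
\]
Given parameters $q_v>0$, put $Q=\diag(q_vI_d)$ and $\|f\|_Q^2=f^*Qf$. Tikhonov smoothing replaces a signal $g$ by
\begin{equation}\label{eq:tik}
f_o=\underset{f}{\operatorname{argmin}}\ \|f-g\|_Q^2+f^*Lf=(L+Q)^{-1}Qg .
\end{equation}

For scalar signals without a connection, $f_o$ is an expectation over random spanning forests \cite{pilavci}. Jaquard, Fanuel, Amblard, Bardenet, Barthelm\'e and Tremblay \cite{source} extended this to $d=1$, using the \emph{multi-type spanning forests} (MTSFs) of \cite{fanuel}. These forests are a rare example of a large DPP that is cheap to sample. If every cycle has holonomy with nonnegative real part, a variant of Wilson's algorithm \cite{wilson,kk,fanuel} draws one in at most $n+\sum_v\deg(v)/q_v$ steps on average; see \cite{steps,jaquard} for finer bounds. The case of higher-dimensional signals is left open in \cite{source}.

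The process has a natural definition in every rank, and it still gives an unbiased estimator of $f_o$. The difficulty is to sample it. For $d\ge2$ its weights do not in general factor over trees and cycles, so neither cycle popping nor the dynamic trees of \cite{alogvv} apply. Generic DPP samplers \cite{hkpv,derez,alv} perform dense linear algebra in the dimension of the sample, which is typically of order $nd$. Sparse factorizations \cite{poulson} help only on graphs with small separators.

We prove that the process can be sampled in nearly linear time in every rank, with no condition on the connection. The proof uses only the sparsity and the norm of $\nabla Q^{-1/2}$. Fast sampling of regularized forests is therefore an instance of a general property of sparse DPPs.

Section~\ref{sec:process} defines the process and states the main theorem. Section~\ref{sec:sampler} describes the sampler and the four propositions behind it. Section~\ref{sec:app} returns to smoothing and gives other applications. The proofs are in Appendices~\ref{app:defs}, \ref{app:proofs} and \ref{app:main}.

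\section{A process over forests of higher rank}\label{sec:process}

Let $B$ be a complex matrix with $M$ rows, and put $\Lambda=BB^*$. Writing $\Lambda_S$ for a principal submatrix, consider the distribution
\begin{equation}\label{eq:dpp}
\prb(S)=\frac{\det\Lambda_S}{\det(I+\Lambda)},\qquad S\subseteq\{1,\dots,M\}.
\end{equation}
It is the DPP with marginal kernel $K=\Lambda(I+\Lambda)^{-1}$. Its mean size is $\bar n=\tr K$.

The \emph{MTSF of rank $d$} is the case $B=\nabla Q^{-1/2}$. Its ground set is $E\times\{1,\dots,d\}$, after a choice of orthonormal basis on each edge. A sample selects, on every edge, the directions in which a signal must be transported without error. For $d=1$ this is the process of \cite{fanuel}, that is, the edge set of the rooted forest in \cite{source}. As $Q\to0$ with $L$ invertible, it becomes Kenyon's forest of unicycles for $d=1$ \cite{kenyon}, and the \emph{quantum spanning forest} of Kassel and L\'evy, in the chosen bases, for general $d$ \cite{kl}.

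We count operations on real numbers. Elementary functions and uniform random draws have unit cost. The notation $\tO$ hides a fixed power of $\log(2M\kappa/\varepsilon)$, for the parameters below.

\begin{thm}\label{thm:main}
Let $B$ have at most $s$ nonzero entries per row, and let $\kappa\ge\max(1,\|B\|^2)$ be given. For every $\varepsilon\in(0,1)$, one can draw a set whose law is within total variation distance $\varepsilon$ of \eqref{eq:dpp} in expected time
\[
\tO\big(s\,(M+\kappa\,\bar n)\big).
\]
\end{thm}

Nothing is assumed about the small singular values of $B$, the phases of its entries, or the pattern of its nonzero entries. In particular $\Lambda$ may be singular, as it is for forests whenever $m>n$.

For forests, $s\le2d$, $M=md$ and $\bar n\le\min(nd,M)$. If $D$ is the degree matrix, then $L\preceq2D$, so $\|B\|^2\le2\max_v\deg(v)/q_v$. This gives the following.

\begin{cor}\label{cor:forest}
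For every weighted graph and every unitary connection of rank $d$, the MTSF can be sampled within total variation distance $\varepsilon$ in expected time
\[
\tO\Big(d^2\Big(m+n\max_v\frac{\deg(v)}{q_v}\Big)\Big).
\]
\end{cor}

The term $d^2m$ is the size of the input. The ranking application of \cite{source} smooths with the normalized Laplacian, which amounts to $Q=qD$. The cost is then $\tO(d^2(m+n/q))$ on every graph, and the term $n/q$ is the one in the above bound for Wilson's algorithm.

\section{A sampler for sparse determinantal processes}\label{sec:sampler}

Throughout, $N=C_0M\kappa/\varepsilon$ for a large absolute constant $C_0$, and $T=3\log N$.

We attach an angle $a_i\in\T=\R/2\pi\mathbb Z$ to each row of $B$, and move these angles until they reveal a sample. For $t\in[0,T]$ and $\mu=e^{-t}$, define
\[
\omega_t(a)=\frac{\mu}{\cos^2a+\mu^2\sin^2a}\in[\mu,1/\mu],\qquad \beta_t(a)=\omega_t(a)\sin a\cos a .
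\]
Densities are taken with respect to the uniform probability measure. Then $\omega_t$ is a density on $\T$, which concentrates near $\pm\pi/2$ as $t$ grows. For $a\in\T^M$ put
\[
\Omega=\diag(\omega_t(a_i)),\qquad H=\Lambda+\Omega,\qquad p_t(a)=\frac{\det H}{\det(I+\Lambda)} .
\]
Since $\det H=\sum_S\det\Lambda_S\prod_{i\notin S}\omega_t(a_i)$, the function $p_t$ is the density of the following noisy observation of the DPP:
\begin{equation}\label{eq:channel}
\begin{gathered}
\text{draw $S$ from \eqref{eq:dpp}, then draw the $a_i$ independently,}\\
\text{uniformly if $i\in S$, and with density $\omega_t$ if $i\notin S$.}
\end{gathered}
\end{equation}
Note that $p_0=1$. The densities $p_t$ are transported by a vector field that costs one linear solve to evaluate.

\begin{prop}\label{prop:flow}
Let $a(0)$ be uniform on $\T^M$, and let $a(t)$ solve
\begin{equation}\label{eq:ode}
\dot a=\re\big(H^{-1}\beta\big),\qquad \beta=(\beta_t(a_i))_i .
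\end{equation}
Then $a(t)$ has density $p_t$. Moreover, in \eqref{eq:channel} with $t=T$, we have $S=\{i:\omega_T(a_i)<1\}$ with probability at least $1-M/N$.
\end{prop}

Although $H$ becomes badly conditioned, a typical trajectory stays smooth enough to be followed in polylogarithmically many steps.

\begin{prop}\label{prop:smooth}
Let $k\ge2$, $0<h\le\frac12(126k)^{-20}$ and $t+h\le T$. Let $\tilde a$ be the Taylor approximation of $a(t+h)$ of degree $k-1$, based at $t$. Then $\E\|a(t+h)-\tilde a\|_2\le\sqrt M\,2^{-k}$. Also, with probability at least $1-M2^{-k}$, no $\log\Omega_{ii}$ changes by more than $1/2$ between $t$ and $t+h$.
\end{prop}

The main obstacle is to solve the systems in $H$. A priori we only have
\begin{equation}\label{eq:crude}
N^{-3}I\preceq H\preceq2N^3I .
\end{equation}
The solver of \cite{klpss} for connection Laplacians does not apply, because $\Omega$ gives different weights to different directions on one edge. In the worst case, Laplacian systems with such matrix weights are as hard as arbitrary linear systems \cite{kz}. Bad conditioning also occurs for typical samples. For instance, let $B$ consist of mutually orthogonal pairs of unit rows, each pair making an angle $M^{-1/2}$. With probability bounded away from zero $S$ contains a whole pair, and $\Lambda_S$ then has an eigenvalue of order $1/M$.

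We therefore measure conditioning coordinate by coordinate. Call a diagonal matrix $\Gamma$ a \emph{majorant} for $H$ if $\Gamma\succeq H^{-1}$, and set
\[
c(H,\Gamma)=\sum_i\sqrt{H_{ii}\Gamma_{ii}},\qquad c(H)=\min_{\Gamma\text{ majorant}}c(H,\Gamma).
\]
Given a majorant, accelerated coordinate descent solves a system in $H$ to accuracy $\eta$ in time $\cO(s\,c(H,\Gamma)\log(1/\eta))$; see Appendix~\ref{app:defs}. It does so by visiting the badly conditioned coordinates more often. The next result, which is the core of the paper, shows that the determinantal law leaves few such coordinates.

\begin{prop}\label{prop:key}
For every $t\in[0,T]$, if $a$ has density $p_t$, then
\[
\E\,c(H)=\cO\big(M+\kappa\,\bar n\sqrt{\log N}\big).
\]
\end{prop}

The reason is that a DPP with $\|\Lambda\|\le\kappa$ is obtained from a slightly larger DPP by deleting each point independently with probability of order $1/\kappa$. The deletions add random diagonal terms to $H$, and these remove every nearly null vector that is spread over many coordinates.

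The majorant produced by this argument depends on random variables that the algorithm does not see. A comparable one can be computed.

\begin{prop}\label{prop:majorant}
Let $H=\Lambda+\Omega$ satisfy \eqref{eq:crude}, and let $\Gamma_0$ be a majorant. In time $\tO(s\,c(H,\Gamma_0))$ one can compute $\Gamma$ which, with probability at least $1-N^{-20}$, is a majorant with $c(H,\Gamma)=\cO(c(H))$.
\end{prop}

We can now state the sampler. Set
\[
\zeta=N^{-20},\qquad k=\lceil4\log_2(1/\zeta)\rceil,\qquad J=\lceil2T(126k)^{20}\rceil,\qquad h=T/J .
\]
Draw $a$ uniformly and put $\Gamma=I$. For $t=0,h,\dots,T-h$, do the following.
\begin{itemize}
\item[a)] Replace $\Gamma$ by the output of Proposition~\ref{prop:majorant}, applied to the current $H$ with $\Gamma_0=3\Gamma$.
\item[b)] Using $\Gamma$ to solve systems in $H$, compute the Taylor approximation $\tilde a$ of Proposition~\ref{prop:smooth}, to accuracy $\zeta^2/2$ in each coordinate.
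\item[c)] Add to each coordinate an independent uniform variable in $[-\zeta,\zeta]$. The result is the new $a$.
\end{itemize}
Finally, output $\{i:\omega_T(a_i)<1\}$. If the solver is ever called with a value of $c(H,\cdot)$ above $N^5$, stop and output the empty set. Step c) turns numerical errors into errors in total variation, which only add up over the steps.

\section{Smoothing and other applications}\label{sec:app}

\subsection{Consequences}

For an MTSF $S$ of rank $d$, let $\overline f$ be the $Q$-orthogonal projection of $g$ onto
\[
\{f:(\nabla f)_i=0\text{ for all }i\in S\}.
\]
For $d=1$ this takes a transported average on each tree and vanishes on unicycles. It is thus the Rao--Blackwell estimator of \cite{source}. The identities below are instances of the known formula for expected projections under a DPP \cite{dlm}. The running time is new.

\begin{prop}\label{prop:est}
In every rank, $\E\overline f=f_o$ and $\E\|\overline f-f_o\|_Q^2=g^*Qf_o-\|f_o\|_Q^2$. Within the expected time of Corollary~\ref{cor:forest}, one can compute a vector that, under a suitable coupling, is within $\varepsilon\|g\|_Q$ of $\overline f$ in $Q$-norm with probability at least $1-\varepsilon$.
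\end{prop}

Taking for $B$ a coboundary matrix, Theorem~\ref{thm:main} also samples simplicial forests with the weights of \cite{bk}, summed over the choice of roots. The time is nearly linear on complexes of bounded dimension and degree. Without any regularization, we obtain a quadratic bound.

\begin{cor}\label{cor:proj}
Suppose that $B$ has rank $r$ and that the nonzero eigenvalues of $\Lambda$ lie in $[1,\kappa]$. The projection DPP on the range of $B$ can be sampled within total variation distance $\varepsilon$ in expected time $\tO(s(M+\kappa r^2/\varepsilon))$.
\end{cor}

For fixed $d$ and $\varepsilon$, this samples quantum spanning forests in time $\tO(n^2)$ on simple graphs whose normalized connection Laplacian has least eigenvalue bounded below. It samples Kalai's two-dimensional hypertrees on $n$ vertices \cite{kalai,lyons} in time $\tO(n^4)$. In both cases the cost is $\tO(r^2)$, whereas the generic sampler of \cite{alv} multiplies $r\times r$ matrices.

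\subsection{Discussion}

Several ingredients have earlier sources. Sampling a discrete law through increasingly precise observations is the principle of stochastic localization, applied to DPPs in \cite{parallel}. For real $\Lambda$, the flow \eqref{eq:ode} is a periodic analogue of an interior-point central path. Its limit is related to tilings by parallelepipeds whose volumes are minors \cite{mcdonough}, and tilings of zonotopes were used for DPP sampling in \cite{gautier}. The proof of Proposition~\ref{prop:key} combines determinantal averaging of inverses \cite{dlm} with a concentration argument familiar from uniform row sampling \cite{cohen}. Proposition~\ref{prop:majorant} is a simple relative of the algorithms for diagonal preconditioners in \cite{jlmsst}.

The result has limitations. Unlike Wilson's algorithm, the sampler is approximate and reads the whole graph. For $d\ge2$ it draws the edges of the forest, which is all that $\overline f$ requires, but no roots. The power of the logarithm is large and has not been optimized. Theorem~\ref{thm:main} is a statement about the complexity of the process, and we do not propose it as a faster way to solve \eqref{eq:tik}.

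\section{Conclusion}

Multi-type spanning forests can be sampled in nearly linear time for all unitary connections and all ranks, with a cost linear in the inverse of the regularization. The same holds for every DPP with a sparse factor of controlled norm. It remains open whether an exact sampler can achieve this bound, and whether the maximum in Corollary~\ref{cor:forest} can be replaced by an average. It is also open whether quantum spanning forests without regularization can be sampled in subquadratic time on general sparse graphs.

\appendix

\section{Technical background}\label{app:defs}

We discard the zero columns of $B$, so that at most $sM$ columns remain. We will use that $\tr\Lambda\le(1+\kappa)\tr K\le2\kappa\bar n$, and that $M\le c(H)\le2N^4$ by \eqref{eq:crude}.

\subsection{Cited results}

\paragraph{Coordinate descent.}
Let a function on a Euclidean space be $1$-strongly convex, with $i$-th partial derivative $L_i$-Lipschitz in the $i$-th variable. The method of \cite{aqry} multiplies the expected suboptimality by at most $\eta\le1/2$ in $\cO(\sum_i\sqrt{L_i}\,\log(1/\eta))$ iterations. An iteration combines two stored vectors by a fixed invertible $2\times2$ matrix, evaluates one partial derivative, and modifies one coordinate.

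Let $H=BB^*+\Omega\succ0$ with $\Omega\succeq0$ diagonal, and let $\Gamma$ be a majorant. Apply the method to $\frac12x^*Hx-\re(y^*x)$, in the real and imaginary parts of $\Gamma^{-1/2}x$. The function is $1$-strongly convex in these variables, with $L_i=H_{ii}\Gamma_{ii}$. As in \cite{ls}, keep the product of the $2\times2$ matrices implicit and maintain the images of the two stored vectors under $B^*$. Each iteration then costs $\cO(s)$. By Markov's inequality, in time $\cO(s\,c(H,\Gamma)\log(1/\eta))$ we obtain $\hat x$ such that, with probability at least $1-\eta$,
\begin{equation}\label{eq:solver}
\|\hat x-H^{-1}y\|_H\le\eta\,\|H^{-1}y\|_H .
\end{equation}

\paragraph{Matrix Chernoff bound \cite{tropp}.}
Let $Y$ be a sum of independent positive semidefinite $M\times M$ matrices, with $\E Y\succ0$. If each summand is at most $\lambda^{-1}\E Y$, then $Y\succeq\frac12\E Y$ with probability at least $1-Me^{-\lambda/8}$.

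\paragraph{Graph sums \cite{ms}.}
Consider a finite directed multigraph, with loops allowed, whose underlying undirected graph is connected and has no bridge. Put an $M\times M$ matrix $A^e$ on each edge $e=(e^-,e^+)$. Summing over all maps $j$ from the vertices to $\{1,\dots,M\}$, we have
\begin{equation}\label{eq:ms}
\Big|\sum_j\prod_eA^e_{j(e^-),j(e^+)}\Big|\le M\prod_e\|A^e\| .
\end{equation}

\subsection{The density $\omega_t$}

Let $b$ be the continuous function of $a\in\R$ that vanishes at $0$ and satisfies $\tan b=\mu\tan a$. Direct computation gives
\begin{equation}\label{eq:ids}
\begin{gathered}
\cos b=\sqrt{\omega/\mu}\,\cos a,\qquad \sin b=\sqrt{\mu\omega}\,\sin a,\qquad \beta=\sin b\cos b,\\
\partial_ab=\omega,\qquad\partial_tb=-\beta,\qquad
\partial_t\log\omega=1-2\cos^2b,\qquad\partial_a\log\omega=2(1-\mu^2)\beta/\mu .
\end{gathered}
\end{equation}
In particular $\omega$ has mean one, $\partial_t\omega=-\partial_a\beta$, and $|\partial_a\log\omega|\le1/\mu$.

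Let $F$ be the distribution function of $\omega_t(a)$ for uniform $a$. Let $\hat F$ be its distribution function when $a$ has density $\omega_t$. The second law is the size-biased version of the first. Hence
\begin{equation}\label{eq:bias}
\hat F(x)\le\min(1,x)\,F(x)\quad(x\ge0),\qquad\int x^{-1}\,d\hat F(x)=1 .
\end{equation}
When $a$ has density $\omega_t$, the angle $b$ is uniform, and $\omega=\mu\cos^2b+\mu^{-1}\sin^2b$. Thus, for $\mu<1$ and $\mu\le x\le1/\mu$,
\[
\hat F(x)=\frac2\pi\arcsin\sqrt{\frac{x-\mu}{\mu^{-1}-\mu}} .
\]
By convexity of $\arcsin$ on $[0,1]$, for every $\mu\le1$,
\begin{equation}\label{eq:doubling}
\hat F(x)\le\sqrt{\mu x}\quad(x\ge0),\qquad\hat F(2x)\ge\sqrt2\,\hat F(x)\quad(0\le x\le1/2).
\end{equation}
Finally, for uniform $a$, the variable $1/\omega=\mu^{-1}\cos^2a+\mu\sin^2a$ has distribution function $\hat F$.

\section{Proofs for Section \ref{sec:sampler}}\label{app:proofs}

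\subsection{Proof of Proposition \ref{prop:flow}}

The vector field is smooth on the torus, since $H\succ0$. It suffices to check the continuity equation. The entry $(\adj H)_{ij}$ is a cofactor from which column $i$ has been removed, so it does not depend on $a_i$. Therefore
\[
\operatorname{div}\big(\det H\cdot\re(H^{-1}\beta)\big)
=\sum_{i,j}\partial_{a_i}\big(\re(\adj H)_{ij}\,\beta_t(a_j)\big)
=\sum_i(\adj H)_{ii}\,\partial_a\beta_t(a_i).
\]
Since $\partial_a\beta=-\partial_t\omega$, this equals $-\partial_t\det H$, as required.

In \eqref{eq:channel}, the threshold misclassifies a given index with probability $\hat F(1)$, whether or not the index is in $S$. By \eqref{eq:doubling} this is at most $\sqrt\mu\le1/N$. \qed

\subsection{Proof of Proposition \ref{prop:smooth}}

We first write the flow as a polynomial system in bounded variables. For each coordinate put
\[
\alpha=\sin a,\qquad\gamma=\cos b,\qquad y=\mu\omega,\qquad z=\sqrt{\mu/\omega},\qquad\ell=\log\omega .
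\]
The first four lie in $[-1,1]$. Products of vectors are taken entrywise. Let
\[
P=\Omega^{1/2}H^{-1}\Omega^{1/2},\qquad u=\tfrac12(P+\overline P)(\alpha\gamma),
\]
so that $0\preceq P\preceq I$. By \eqref{eq:ids}, $\beta=\sqrt{\mu\omega}\,\alpha\gamma$, and along the flow
\begin{equation}\label{eq:poly}
\begin{gathered}
\dot a=zu,\qquad\dot\ell=1-2\gamma^2+2(1-yz^2)\alpha\gamma u,\\
\dot\alpha=z^2\gamma u,\qquad\dot\gamma=y\alpha(\alpha\gamma-u),\qquad
\dot y=y(\dot\ell-1),\qquad\dot z=-\tfrac12z(\dot\ell+1),\\
\dot P=\tfrac12\diag(\dot\ell)P+\tfrac12P\diag(\dot\ell)-P\diag(\dot\ell)P .
\end{gathered}
\end{equation}
The density $p_t$ is even in each $a_i\in(-\pi,\pi]$. Given all the $|a_i|$, the signs $\sigma_i$ of the $a_i$ are therefore independent and uniform. Moreover $\alpha_i=\sigma_i|\alpha_i|$, while $\gamma,y,z$ and $P$ do not depend on the signs.

\paragraph{The weights.}
The rows of $P$ have norm at most one, so Khintchine's inequality gives $\|u_i\|_{L^k}\le\sqrt k$ at every time. Since $|\dot\ell_i|\le1+2|u_i|$, the integral of $|\dot\ell_i|$ over $[t,t+h]$ has $L^k$ norm at most $3h\sqrt k\le1/4$. Markov's inequality and a union bound prove the second assertion.

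\paragraph{Expansion of the derivatives.}
A \emph{diagram} is a rooted tree with a monomial in $\alpha,\gamma,y,z$ at each vertex, and one of $P,\overline P$ on each edge. It defines a vector $X$. To obtain $X_i$, label the root by $i$, and sum over all labels of the other vertices the product of the corresponding monomials and matrix entries. The \emph{size} of a diagram is its number of edges plus the total degree of its monomials. Call it \emph{admissible} if, at every vertex other than the root, the exponent of $\alpha$ has the same parity as the number of incident edges.

The vector $\dot a$ is an average of two admissible diagrams of size $4$. Differentiation by \eqref{eq:poly} preserves admissibility. Indeed, a factor $u$ attaches a leaf carrying $\alpha\gamma$. In each of the rules for $\alpha,\gamma,y,z$, the combined number of factors $\alpha$ and $u$ keeps its parity. In each term of $\dot\ell$ this number is even, which also covers the vertex inserted in an edge by $P\diag(\dot\ell)P$.

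One differentiation increases the size by at most $9$. It multiplies the sum of the absolute values of the coefficients by at most $14$ times the size. Hence $a^{(k)}$ is a combination of admissible diagrams of size at most $9k$, with coefficients of total absolute value at most $(126k)^k$.

\paragraph{Bounding one diagram.}
Glue a diagram to its conjugate at the root. The sum over all labelings $j$ of the glued tree is $\|X\|_2^2$. This tree has at most $19k$ vertices, and the parity condition now holds at the root too. The signs thus enter only through $\prod_{v\in O}\sigma_{j(v)}$, where $O$ is the set of vertices of odd degree. By the moment--cumulant formula,
\[
\E\prod_{v\in O}\sigma_{j(v)}=\sum_\pi\prod_{W\in\pi}c_{|W|}\,\mathbf 1\{j\text{ is constant on }W\},
\]
where $\pi$ ranges over partitions of $O$ and $c_l$ is the $l$-th cumulant of a uniform sign. The odd cumulants vanish. Also $|c_l|\le l!$, because $|\log\cosh|\le1$ on the unit disc.

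For a partition that contributes, merge the vertices of each block. The resulting multigraph is connected and all its degrees are even, so it has no bridge. Regard the monomials, with $|\alpha|$ in place of $\alpha$, as loops carrying diagonal contractions. By \eqref{eq:ms}, the sum over labelings is at most $M$ in absolute value. There are at most $(19k)^{19k}$ partitions, each with coefficient at most $(19k)!$. Hence $\E\|X\|_2^2\le M(19k)^{38k}$, and at every time
\[
\E\|a^{(k)}\|_2\le\sqrt M\,(126k)^{20k}.
\]
The integral form of Taylor's remainder gives the first assertion. \qed

\subsection{Proof of Proposition \ref{prop:key}}

Write $\omega_i=\Omega_{ii}$, and put $\delta=1/(2+2\kappa)\le1/4$.

\paragraph{A larger process.}
Let $K'=K/(1-\delta)$ and $\Lambda'=K'(I-K')^{-1}$. An eigenvalue $x$ of $\Lambda$ corresponds to the eigenvalue $x/(1-\delta(1+x))$ of $\Lambda'$. So $\Lambda'$ is well defined, and
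\[
\Lambda\preceq\Lambda'\preceq2\Lambda .
\]
Draw $(S',\Omega')$ as in \eqref{eq:channel} with $\Lambda'$ in place of $\Lambda$, and put $H'=\Lambda'+\Omega'$. Each entry of $\adj H'$ is affine in each $\omega'_i$. For uniform angles the $\omega'_i$ are independent with mean one. Since the actual angles have density $\det H'/\det(I+\Lambda')$,
\begin{equation}\label{eq:mean}
\E\,H'^{-1}=\frac{\adj(I+\Lambda')}{\det(I+\Lambda')}=(I+\Lambda')^{-1}\preceq I .
\end{equation}

\paragraph{A coupling.}
Deleting each point of $S'$ independently with probability $\delta$ gives a DPP $S$ with kernel $K$. Generate $\Omega$ from this $S$. Given $S'$, the $\omega_i$ are independent, with distribution function $(1-\delta)F+\delta\hat F$ if $i\in S'$, and $\hat F$ otherwise.

Let the $\chi_i$ be independent Bernoulli variables of mean $\delta/2$, independent of $(S',\Omega')$. We claim that, given $S'$, the variable $\omega_i$ stochastically dominates $\frac12\max(\omega'_i,\chi_i)$. The distribution function of the latter at $x$ is $F(2x)$ if $i\in S'$ and $\hat F(2x)$ otherwise, multiplied by $1-\delta/2$ when $x<1/2$. For $x\ge1/2$ the required comparison follows from $\hat F\le F$ and monotonicity. For $x<1/2$, \eqref{eq:bias} and \eqref{eq:doubling} give
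\[
(1-\delta)F(x)+\delta\hat F(x)\le(1-\delta/2)F(2x),\qquad
\hat F(x)\le\frac{\hat F(2x)}{\sqrt2}\le(1-\delta/2)\hat F(2x).
\]
This proves the claim. Coupling the coordinates conditionally on $S'$, we obtain a probability space on which $(S,\Omega)$ and $(\Omega',\chi)$ keep their laws and $\omega_i\ge(\omega'_i+\chi_i)/4$ for all $i$. On this space,
\begin{equation}\label{eq:dom}
H\succeq\tfrac14\big(H'+\diag\chi\big).
\end{equation}

\paragraph{A diagonal lower bound.}
Condition on $H'$. Put $\rho_i=1/(1+(H'^{-1})_{ii})$ and $\lambda=\lceil40\log N\rceil$. With $\mathbf e_i$ the canonical basis, consider
\[
Y=\lambda H'+\sum_i\chi_i\rho_i\mathbf e_i\mathbf e_i^*,\qquad\E Y=\lambda H'+\tfrac\delta2\diag\rho .
\]
Since $\rho_i(H'^{-1})_{ii}\le1$, we have $\rho_i\mathbf e_i\mathbf e_i^*\preceq H'\preceq\lambda^{-1}\E Y$. Split $\lambda H'$ into $\lambda$ equal summands and apply the matrix Chernoff bound. With probability at least $1-N^{-4}$,
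\[
\lambda(H'+\diag\chi)\succeq Y\succeq\tfrac12\E Y\succeq\tfrac\delta4\diag\rho .
\]
By \eqref{eq:dom}, on this event $H\succeq\diag(\Delta_i)^{-1}$, where $\Delta_i=16\lambda/(\delta\rho_i)$. Removing the conditioning, \eqref{eq:mean} gives $\E\Delta_i\le128\lambda\kappa$.

\paragraph{The cost.}
We also have $H\succeq\Omega$. Averaging the two lower bounds shows that $\Gamma_{ii}=2\min(\Delta_i,1/\omega_i)$ defines a majorant on the same event. Since $H_{ii}=\Lambda_{ii}+\omega_i$,
\[
\frac{c(H,\Gamma)}{\sqrt2}\le M+\sum_{i\notin S}\sqrt{\Lambda_{ii}/\omega_i}+\sum_{i\in S}\sqrt{\Lambda_{ii}\Delta_i}.
\]
By \eqref{eq:bias}, the first sum has expectation at most $\sum_i\sqrt{\Lambda_{ii}}\le M+2\kappa\bar n$. By Cauchy--Schwarz, the second has expectation at most
\[
\Big(\E|S|\cdot\sum_i\Lambda_{ii}\,\E\Delta_i\Big)^{1/2}\le16\sqrt\lambda\,\kappa\bar n .
\]
The exceptional event contributes at most $2$ to $\E\,c(H)$, because $c(H)\le2N^4$. \qed

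\subsection{Proof of Proposition \ref{prop:majorant}}

Rescale $H$ to have unit diagonal, which preserves the costs, and let $A$ be its inverse. Then $A_{ii}\ge1$ and $\|A\|\le e^R$, where $R=\log(2N^6)$. Identify vectors with diagonal matrices. Let $p$ be the least positive even integer with $p\ge\log M$, and define
\[
Z_x=e^{-x/2}Ae^{-x/2},\qquad\Psi(x)=\frac1p\log\tr Z_x^p+2\log\sum_ie^{x_i/2}.
\]
For every $x$, the matrix $(\tr Z_x^p)^{1/p}e^x$ is a majorant of cost $e^{\Psi(x)/2}$. In particular $\Psi\ge0$.

Let $\Gamma^\star$ be an optimal majorant, and define $x^\star\in[0,R]^M$ by $e^{x^\star_i}=\min(\Gamma^\star_{ii},e^R)$. Then $A^{-1}\succeq\frac12((\Gamma^\star)^{-1}+e^{-R}I)\succeq\frac12e^{-x^\star}$. So $\|Z_{x^\star}\|\le2$ and $\Psi(x^\star)\le2\log c(H)+2$. It is therefore enough to minimize $\Psi$ on $[0,R]^M$ up to an additive constant.

\paragraph{Convexity and smoothness.}
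Fix a real diagonal $X$, and put $\varphi(\tau)=\tr Z_{x+\tau X}^p=\tr(e^{-\tau X}Z_x)^p$. In an eigenbasis of $Z_x$, with eigenvalues $\nu_i$,
\[
\varphi'(0)=-p\sum_iX_{ii}\nu_i^p,\qquad\varphi''(0)=p\sum_{i,j}|X_{ij}|^2\sum_{l=0}^{p-1}\nu_i^l\nu_j^{p-l}.
\]
Keeping only $i=j$ and using Cauchy--Schwarz gives $\varphi\varphi''\ge\varphi'^2$ at $0$. The weighted AM--GM inequality gives $\varphi''(0)\le p^2\|X\|^2\varphi(0)$. The second term of $\Psi$ is convex, with second derivative at most $\|X\|^2/2$. So $\Psi$ is convex, and its second derivative in direction $X$ is at most $(p+1)\|X\|^2$.

\paragraph{The gradient.}
We have
\[
\partial_i\Psi=\frac{e^{x_i/2}}{\sum_je^{x_j/2}}-\frac{(Z_x^p)_{ii}}{\tr Z_x^p}.
\]
For a standard complex Gaussian vector $\xi$, the variable $|(Z_x^{p/2}\xi)_i|^2$ is exponential with mean $(Z_x^p)_{ii}$. Averaging $\cO(R^2\log N)$ copies estimates all these means with relative error $1/(10R)$, except with probability $N^{-30}$.

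Each product with $Z_x$ takes one call to \eqref{eq:solver} with $\Gamma_0$. Its error is at most $N^{\cO(1)}\eta\|Z_x\|$ times the norm of the input. Since $\tr Z_x^p\ge\|Z_x\|^p$, these errors are negligible for a sufficiently small $\eta=N^{-\cO(1)}$. Thus $\polylog N$ solves give the gradient with $\ell^1$ error at most $1/R$, and the trace within a factor $2$.

\paragraph{Minimization.}
Use the Frank--Wolfe iteration from $x=0$, where $\Psi(0)\le3R$. Let $x'$ minimize the inner product with the estimated gradient over $[0,R]^M$. Replace $x$ by $x+\tau(x'-x)$, where $\tau=1/((p+1)R^2)$. By convexity and smoothness, the gap $\Psi(x)-\Psi(x^\star)$ becomes at most
\[
(1-\tau)\big(\Psi(x)-\Psi(x^\star)\big)+\tau+\tau/2 .
\]
After $\lceil\tau^{-1}\log(3R)\rceil$ steps it is at most $5/2$. Output $e^x$ times twice the estimate of $(\tr Z_x^p)^{1/p}$, and undo the rescaling. A union bound gives the stated probability. \qed

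\section{Proofs for Sections \ref{sec:process} and \ref{sec:app}}\label{app:main}

\subsection{Proof of Theorem \ref{thm:main}}

We have $J=\polylog N$, and we take $C_0$ large enough that $J\le N$.

\paragraph{Implementing step b).}
Along the trajectory through the current point, let $a_l,\Omega_l,\beta_l,x_l$ be the Taylor coefficients in time of $a,\Omega,\beta$ and $H^{-1}\beta$. The coefficients $\Omega_l,\beta_l$ are computed coordinatewise from $a_0,\dots,a_l$ by power series arithmetic, in time $Mk^{\cO(1)}$. Then
\[
Hx_l=\beta_l-\sum_{j=1}^l\Omega_jx_{l-j},\qquad a_{l+1}=\frac{\re x_l}{l+1}.
\]
So $\tilde a$ requires fewer than $k$ solves, all with the current $H$.

By \eqref{eq:crude}, the functions $\omega$, $\beta$, $(\Lambda+\Omega)^{-1}$ and $(\overline\Lambda+\Omega)^{-1}$ are holomorphic in $(t,a)$ and bounded by $N^{\cO(1)}$ within distance $N^{-\cO(1)}$ of the current point. By Cauchy's estimates, all exact quantities in the recursion are at most $e^{\polylog N}$. Each stage is a polynomial map of degree at most $k+1$ in $a_1,\dots,a_l,x_0,\dots,x_{l-1}$, with coefficients of that size. Over the $k$ stages, small errors are therefore amplified by at most $e^{\polylog N}$. A choice $\eta=e^{-\polylog N}$ in \eqref{eq:solver} gives the required accuracy with probability at least $1-\zeta$. The time is $\tO(s\,c(H,\Gamma))$.

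\paragraph{An ideal chain.}
Let $a^0$ be uniform. Obtain $a^{j+1}$ from $a^j$ by following \eqref{eq:ode} exactly from time $jh$ to $(j+1)h$, and then applying step c). Let $H^j$ be the matrix associated with $a^j$ at time $jh$.

We have $|\partial_{a_i}\log p_t|=P_{ii}\,|\partial_a\log\omega_t(a_i)|\le N^3$. Step c) therefore changes $p_t$ by at most $N^4\zeta$ in total variation. By Proposition~\ref{prop:flow} and induction, the law of $a^j$ is within $JN^4\zeta\le N^{-15}$ of $p_{jh}$.

Call $a^j$ \emph{good} if, for the exact trajectory starting from it, the Taylor error after time $h$ is at most $\zeta^2/2$ and no $\log\Omega_{ii}$ has changed by more than $1/2$. Since $2^{-k}\le\zeta^4$, Proposition~\ref{prop:smooth} and Markov's inequality show that $a^j$ is good except with probability $\cO(N^{-15})$. Step c) changes each $\log\Omega_{ii}$ by at most $N^3\zeta$. For good $a^j$ we thus have
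\begin{equation}\label{eq:stable}
\tfrac13H^j\preceq H^{j+1}\preceq3H^j .
\end{equation}

\paragraph{Correctness.}
We couple the algorithm with the ideal chain. Suppose that round $j$ starts at $a^j$ and that $3\Gamma$ is a majorant for $H^j$. This holds for $j=0$, since $H^0=\Lambda+I$. Steps a) and b) each fail with probability at most $\zeta$. If they succeed and $a^j$ is good, the computed point is within $\zeta^2$ of the exact one in each coordinate. The uniform laws on the cubes of side $2\zeta$ around these two points are then within $M\zeta$ in total variation. Except with that probability, we can make the algorithm arrive exactly at $a^{j+1}$. By \eqref{eq:stable}, $3\Gamma$ is then a majorant for $H^{j+1}$, and
\[
c(H^{j+1},3\Gamma)\le3\,c(H^j,\Gamma)=\cO(c(H^j))=\cO(N^4).
\]
In particular the stopping rule is not triggered.

The whole coupling fails with probability at most $N^{-10}$. By the last part of Proposition~\ref{prop:flow}, the output is within $N^{-10}+N^{-15}+M/N\le\varepsilon$ of \eqref{eq:dpp}.

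\paragraph{Running time.}
The initial cost is $c(H^0,3I)=\cO(M+\tr\Lambda)$. When the coupling succeeds, the total time is
\[
\tO\Big(s\Big(M+\kappa\bar n+\sum_{j<J}c(H^j)\Big)\Big).
\]
The law of $a^j$ is within $N^{-15}$ of $p_{jh}$, and $c(H^j)\le2N^4$. So Proposition~\ref{prop:key} gives $\E\,c(H^j)=\tO(M+\kappa\bar n)$. When the coupling fails, the stopping rule bounds the time by $\tO(sN^5)$, which contributes $\tO(s)$ to the expectation. \qed

\subsection{Proof of Proposition \ref{prop:est}}

Let $B_S$ consist of the rows of $B$ in $S$, and let $\Pi_S$ be the orthogonal projector onto $\ker B_S$. With $x=Q^{1/2}g$, we have $Q^{1/2}\overline f=\Pi_Sx$. The product $\det\Lambda_S\cdot x^*\Pi_Sx$ is the Gram determinant of the rows of $B_S$ together with $x^*$. Hence
\[
\sum_S\det\Lambda_S\cdot x^*\Pi_Sx=\det(I+B^*B+xx^*)-\det(I+B^*B)=\det(I+\Lambda)\,x^*(I+B^*B)^{-1}x .
\]
As $x$ is arbitrary, $\E\Pi_S=(I+B^*B)^{-1}$. This gives $\E\overline f=f_o$, and the variance formula follows from $\Pi_S^2=\Pi_S$.

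For the computation, continue the coupling above so that the final angles and the output $S$ agree with an exact draw from \eqref{eq:channel} at time $T$. By Cramer's rule,
\[
\E\tr\Lambda_S^{-1}\le\frac1{\det(I+\Lambda)}\sum_i\sum_{S\ni i}\det\Lambda_{S\setminus\{i\}}\le M .
\]
Thus $\Lambda_S\succeq N^{-1}I$ except with probability $M/N$. Also $\Omega_S\preceq N^{-1}I$ except with probability $M\hat F(N)\le M/N$, by \eqref{eq:doubling}. On these events, with the final $H$ and $\Gamma$,
\[
\Lambda_S\succeq\tfrac12H_S\succeq(6\Gamma_S)^{-1}.
\]
So $6\Gamma_S$ is a majorant for $\Lambda_S$, of cost $\cO(c(H,\Gamma))$. One call to \eqref{eq:solver}, with $\eta=1/N$ and the same stopping rule, computes $\Pi_Sx=x-B_S^*\Lambda_S^{-1}B_Sx$ within $\|x\|_2/N$. The total failure probability is $\cO(M/N)$, which is at most $\varepsilon$ for large $C_0$. \qed

\subsection{Proof of Corollary \ref{cor:proj}}

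Apply Theorem~\ref{thm:main} to $\sqrt{2r/\varepsilon}\,B$, with accuracy $\varepsilon/2$. For this matrix, every nonzero eigenvalue of the marginal kernel is at least $1-\varepsilon/(2r)$. Hence $\prb(|S|<r)\le\E(r-|S|)\le\varepsilon/2$. Conditioned on $|S|=r$, the law \eqref{eq:dpp} is the projection DPP on the range of $B$. \qed

\end{document}
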